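# Minimax Rates for Simultaneous Optimization and Generalization in Non-Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for non-convex learning usually combine an optimization bound with a generalization bound. They therefore certify that the empirical gradient and the population gradient are both small. We determine how small the two can be made together, without dependence on the dimension. For smooth losses whose gradient noise has a bounded $\alpha$-th moment, $\alpha\in(1,2]$, the minimax rate with $n$ examples is $n^{-\min\{1/5,\,(\alpha-1)/\alpha\}}$ up to logarithms. Below $n^{-1/5}$, the two goals conflict for every learner, and the conflict is asymmetric. A population gradient of norm $\epsilon$ costs an empirical gradient of norm $\tilde\Theta(1/(n\epsilon^4))$. For non-negative losses and $\epsilon\ge n^{-1/4}$, an empirical gradient of norm $\epsilon$ costs a population gradient of norm $\tilde\Theta(1/\sqrt{n\epsilon^3})$. One clipped algorithm attains all these rates. The lower bounds allow unlimited computation and unlimited reuse of the data.

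## 1 Introduction

A learning algorithm works with the empirical risk $F_S$ but is judged on the population risk $F$. In non-convex problems, both are measured by gradient norms, and the standard analysis starts from
$$\|\nabla F(\mathbf w)\|\le\|\nabla F_S(\mathbf w)\|+\|\nabla F(\mathbf w)-\nabla F_S(\mathbf w)\|.\tag{1}$$
The right side is within a factor of three of $\max\{\|\nabla F_S(\mathbf w)\|,\|\nabla F(\mathbf w)\|\}$.

Li and Liu [15] bounded both terms for clipped methods under heavy-tailed noise. For clipped SGD and its momentum variant they obtained a gradient norm of order $(d/n)^{1/4}$ in dimension $d$. Their optimization bound improves during training while their generalization bound deteriorates, so they stop early to balance the two. Stability arguments remove the dimension, at the slower rate $n^{-1/6}$ [13]. These results leave open whether the conflict between the two terms is real, and what the best balance is.

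We answer both questions. For finite variance, the best dimension-free value of (1) is $\tilde\Theta(n^{-1/5})$. The population gradient alone can be made $O(n^{-1/3})$ [8]. Hence no analysis through (1), whether by stability, uniform convergence or information theory, can recover that rate for any algorithm. We also find the price of moving away from the balance point in either direction. In particular, limiting the accuracy of training is necessary for every learner.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 concludes. Section 6 collects standard tools. All theorems are proved in the Appendix.

## 2 Related Work

**Clipping and High Probability Bounds.** Clipping under an $\alpha$-th moment condition was analyzed in expectation in [25] and with high probability in [6, 15]. Variance reduction [8] was extended to heavy tails in, among others, [10]. The dyadic gradient estimator in our algorithm follows the tree-based method of [2].

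**Generalization of Gradients.** Uniform convergence gives dimension-dependent bounds [14, 15]. Lei [13] introduced stability in gradients. Chen et al. [5] extended it to heavy tails, under the smoothness and moment conditions used here. All these works bound the right side of (1) for particular algorithms. Using only part of the sample to reduce the generalization gap goes back at least to [19].

**Lower Bounds.** The bounds of [1, 10] count oracle calls and do not restrict a learner that sees each sampled loss in full. For convex losses, the sample complexity of stationarity was studied in [9]. Koren et al. [12] showed that one-pass SGD can underfit on convex problems, which is a statement about one algorithm. Our proof uses fingerprinting [4, 7], with the Beta prior of [21]. Accurate convex learners are known to reveal about $\epsilon^{-2}$ training examples [3, 23]. The idea of withholding later information from examples already identified comes from adaptive data analysis [11, 20]. There the adversary reacts to the learner's answers. Here the whole interaction must be built into one fixed smooth loss.

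## 3 Preliminaries

### 3.1 Notations

The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $P$. For a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$, put
$$F(\mathbf w)=\mathbb E_{z\sim P}f(\mathbf w;z),\qquad F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;z_i).$$
A *learner* is any measurable, possibly randomized map from $S$ to a point $\hat{\mathbf w}$. It may know $f$. Norms are Euclidean or Hilbert norms, and $\operatorname{clip}_\tau(v)=\min\{1,\tau/\|v\|\}v$. The positive constants $c,C$ may depend on the parameters $L,\Delta,G,\alpha$ below, but never on $d$. A tilde hides logarithmic factors.

### 3.2 Assumptions

**Assumption 1.** Every $f(\cdot;z)$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** For some $\alpha\in(1,2]$ and all $\mathbf w$, $\ \mathbb E\|\nabla f(\mathbf w;z)-\nabla F(\mathbf w)\|^\alpha\le G^\alpha$.

Some results use one more condition.

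**Assumption 3.** The loss is non-negative, and $f(0;z)\le\Delta$ for all $z$.

**Remark 4.** The generalization bounds of [15] also concern smooth non-negative losses, with bounded gradients at the origin. That paper places its moment condition on the empirical distribution. We place it on $P$, as in [5]. Smoothness and non-negativity give
$$\|\nabla f(\mathbf w;z)\|^2\le2Lf(\mathbf w;z).\tag{2}$$
Under Assumption 3, the condition of [15] therefore holds wherever $F_S$ is bounded.

## 4 Main Results

### 4.1 Upper Bounds with Clipping

After dividing the loss by a constant, we may take $L=\Delta=G=1$. Algorithm 1 is written in this normalization. It reads the examples in order. Let $p(t)$ be the largest power of two dividing $t$, and let $C_0$ be a large constant.

> **Algorithm 1.** Normalized descent with randomized clipping
>
> **Input:** $\epsilon,\delta\in(0,1)$ and a mode, *population* or *empirical*.
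>
> 1. Set $\lambda=\log(n/\delta)$, $T=\lceil8/\epsilon^2\rceil$, $\tau=(300/\epsilon)^{1/(\alpha-1)}$, $N=\lceil C_0\lambda\tau/\epsilon\rceil$ and $\mathbf w_0=0$.
> 2. For $i\le N$, let $v_i=\nabla f(0;z_i)$ and keep $i$ independently with probability $q_i=\min\{1,\|v_i\|/(\epsilon\tau)\}$. Set $\mathbf g_0=\frac1N\sum_{i\text{ kept}}\operatorname{clip}_\tau(v_i)/q_i$.
> 3. For $t=0,\dots,T-1$:
>    - If $t\ge1$, read $\lceil C_0\lambda^3p(t)/\epsilon\rceil$ new examples. Let $\mathbf g_t$ be $\mathbf g_{t-p(t)}$ plus their average of $\nabla f(\mathbf w_t;z)-\nabla f(\mathbf w_{t-p(t)};z)$.
>    - In population mode, set $\mathbf h_t=\mathbf g_t$. In empirical mode, set $\mathbf h_t=\mathbf g_t+\frac1n\sum_{i\le n_t}(\nabla f(\mathbf w_t;z_i)-\mathbf g_t)$, where $n_t$ examples have been read so far.
>    - If $\|\mathbf h_t\|\le3\epsilon/4$, return $\mathbf w_t$. Otherwise set $\mathbf w_{t+1}=\mathbf w_t-\frac\epsilon2\mathbf h_t/\|\mathbf h_t\|$.
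> 4. Return $\mathbf w_T$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $n\ge C(\lambda^4\epsilon^{-3}+\lambda\epsilon^{-\alpha/(\alpha-1)})$. In population mode, with probability at least $1-\delta$,*
$$\|\nabla F(\hat{\mathbf w})\|\le\epsilon,\qquad\|\nabla F_S(\hat{\mathbf w})\|\le2\epsilon+\frac{C\lambda^4}{n\epsilon^4}+\|\nabla F_S(0)-\nabla F(0)\|.$$

**Remark 6.** The last term does not involve the algorithm, and its expectation is $O(n^{-(\alpha-1)/\alpha})$. The middle term arises because the output depends on about $\epsilon^{-3}$ examples, and the gradient of each can change by $1/\epsilon$ along the path. For small $\alpha$, step 2 reads many more examples than that, but it keeps only $O(\lambda\epsilon^{-2})$ of them. This step adapts random sparsification [24] and is analyzed by sample compression [16].

The proof uses the value of $\alpha$ only at the origin. Under Assumption 3 the gradients there are bounded, so one may put $\alpha=2$ in both the algorithm and the theorem.

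**Theorem 7.** *Suppose Assumptions 1–3 hold and $n\ge C\lambda^4\epsilon^{-3}$. In empirical mode with $\tau=300/\epsilon$, with probability at least $1-\delta$,*
$$\|\nabla F_S(\hat{\mathbf w})\|\le\epsilon,\qquad\|\nabla F(\hat{\mathbf w})\|\le3\epsilon+\frac{C\lambda^2}{\sqrt{n\epsilon^3}}.$$

**Remark 8.** The two modes differ because descent on $F_S$ keeps the training losses small on average. By (2), this limits the gradients of the examples that were used. Descent on $F$ gives no such control.

### 4.2 Lower Bounds for All Learners

The next theorem is our main result.

**Theorem 9.** *Fix $L,\Delta,G>0$. Let $\epsilon$ be sufficiently small and $n\le c\,\epsilon^{-5}/\log^3(1/\epsilon)$. In each case below there are a finite dimension and a loss $f$ with the following property. For every learner there is a distribution $P$, satisfying Assumptions 1–3 with $\alpha=2$, under which the stated implication holds with probability at least $1-\epsilon$.*

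*(a) Without further conditions,*
$$\|\nabla F(\hat{\mathbf w})\|\le\epsilon\quad\Longrightarrow\quad\|\nabla F_S(\hat{\mathbf w})\|\ge\frac{c}{n\epsilon^4\log^3(1/\epsilon)}.$$

*(b) If also $n\ge\epsilon^{-4}$,*
$$\|\nabla F_S(\hat{\mathbf w})\|\le\epsilon\quad\Longrightarrow\quad\|\nabla F(\hat{\mathbf w})\|\ge\frac{c}{\sqrt{n\epsilon^3\log^3(1/\epsilon)}}.$$

**Remark 10.** The two parts match Theorems 5 and 7 up to logarithms. By (a), a learner with population gradient $\tilde O(n^{-1/3})$ has, in the worst case, an empirical gradient that grows like $n^{1/3}$. By (b), training to accuracy $n^{-1/4}$ instead of $n^{-1/5}$ raises the best possible population gradient to $n^{-1/8}$.

The proof has four ingredients.

1. A stationary point must solve about $1/\epsilon$ mean estimation problems in sequence. Each solution identifies about $\epsilon^{-2}$ training examples. An identified example carries almost no information about the later problems, so about $\epsilon^{-3}$ distinct examples are identified.
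2. Earlier answers are stored at exponentially growing resolution. This keeps every individual loss smooth and the noise bounded.
3. A final term turns each identified example into a gradient discrepancy of size up to $1/\epsilon$.
4. The first three ingredients control only stationary points of low risk. Additional variables ensure that all other stationary points have a large discrepancy too.

### 4.3 The Minimax Rate

Define
$$\mathcal R_n=\sup_{d,\,f}\ \inf_{\text{learner}}\ \sup_P\ \mathbb E\max\{\|\nabla F_S(\hat{\mathbf w})\|,\|\nabla F(\hat{\mathbf w})\|\},$$
where $(f,P)$ satisfies Assumptions 1 and 2.

**Theorem 11.** *For all sufficiently large $n$,*
$$c\Big[(n\log^3n)^{-\frac15}+n^{-\frac{\alpha-1}\alpha}\Big]\le\mathcal R_n\le C\Big[\Big(\frac{\log^4n}n\Big)^{\frac15}+\Big(\frac{\log n}n\Big)^{\frac{\alpha-1}\alpha}\Big].$$
*If Assumption 3 is added, both bounds hold without their second terms.*

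**Remark 12.** Heavy tails change the exponent only when $\alpha<5/4$. Under Assumption 3 they never change it.

### 4.4 Summary of Results

Table 1 lists gradient norms, with logarithms omitted. The assumptions of the cited works differ in detail from ours.

**Table 1.** Summary of Results.

| Reference | Empirical gradient | Population gradient | Matching lower bound for all learners |
|---|---|---|---|
| [15], clipped SGD | $(d/n)^{1/4}$ | $(d/n)^{1/4}$ | not given |
| [13], SGD, $\alpha=2$ | $n^{-1/6}$ | $n^{-1/6}$ | not given |
| [8], $\alpha=2$ | not controlled | $n^{-1/3}$ | not given |
| Theorems 5, 9(a) | $1/(n\epsilon^4)$ | $\epsilon$ | for $n^{-\min\{1/3,(\alpha-1)/\alpha\}}\le\epsilon\le n^{-1/5}$ |
| Theorems 7, 9(b) | $\epsilon$ | $1/\sqrt{n\epsilon^3}$ | for $n^{-1/4}\le\epsilon\le n^{-1/5}$ |
| Theorem 11 | $n^{-\min\{1/5,(\alpha-1)/\alpha\}}$ | the same | yes |

## 5 Conclusions

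In smooth non-convex learning, optimization and generalization conflict for every learner. We have found the best balance between them and the price of leaving it on each side.

The results have three limits. They treat $L,\Delta,G$ as constants. The dimension in Theorem 9 is finite but far larger than any polynomial in $n$. The best population gradient compatible with an empirical gradient below $n^{-1/4}$ remains open.

## 6 Auxiliary Lemmas

**Lemma 13** (Bernstein's inequality in Hilbert space [17]). *Let $X_i$ be independent centered vectors with $\|X_i\|\le D$ and $\sum_i\mathbb E\|X_i\|^2\le v$. With probability at least $1-2e^{-s}$, $\ \|\sum_iX_i\|\le\sqrt{2vs}+Ds$.*

The next lemma is the tubular neighborhood theorem with dimension-free constants.

**Lemma 14.** *Let $E$ be a finite-dimensional space with a Euclidean norm $\|\cdot\|_p$ for each $p\in E$. Let $\Phi$ be a smooth map from $E$ to a Hilbert space. Suppose that, for every $p$:*

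- *the first three derivatives of $\Phi$ on $\{\|q-p\|_p\le1\}$ are at most $C$, measured in $\|\cdot\|_p$;*
- *$\|\Phi(q)-\Phi(p)\|\ge c\min\{1,\|q-p\|_p\}$ for all $q$.*

*Then there are $r_*\in(0,1/2)$ and $C'$, depending only on $c,C$, such that each $y$ at distance less than $r_*$ from $\Phi(E)$ has a unique nearest point $\Phi(\pi(y))$. The first two derivatives of $\pi$ at $y$ are at most $C'$, measured in $\|\cdot\|_{\pi(y)}$. Moreover, $D\pi(y)$ vanishes on the orthogonal complement of the range of $D\Phi(\pi(y))$.*

*Proof.* Suppose $\|y-\Phi(p)\|<r_*$. Every $q$ with $\|y-\Phi(q)\|<r_*$ lies in the ball $\|q-p\|_p\le2r_*/c$. The second hypothesis gives $\|D\Phi(p)v\|\ge c\|v\|_p$. For small $r_*$, the Hessian of $q\mapsto\frac12\|y-\Phi(q)\|^2$ is therefore at least $c^2/2$ on this ball. So the minimizer exists, is unique, and solves $D\Phi(q)^*(y-\Phi(q))=0$. Differentiating this equation twice in $y$ gives the remaining claims. ∎

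We call the set of such $y$ the *tube* of $\Phi$, and write $\operatorname{dist}(y)$ for the distance to $\Phi(E)$.

**Lemma 15** (Fourier features [18]). *For a standard Gaussian vector $Z$, let $\phi(X)=(\cos\langle Z,X\rangle,\sin\langle Z,X\rangle)\in L^2$. Then $\langle\phi(X),\phi(X')\rangle=e^{-\|X-X'\|^2/2}$, and $\phi$ satisfies the hypotheses of Lemma 14 with absolute constants.*

*Proof.* The identity is the Gaussian characteristic function, and it implies the second hypothesis. Derivatives of order at most three are bounded by $(\mathbb EZ_1^6)^{1/2}$. ∎

## A Proofs

### A.1 Proof of Theorem 5

Since $\sum_{t\le T}p(t)\le T(1+\log_2T)$, the batches of step 3 contain $m\le C\lambda^4\epsilon^{-3}$ examples in total. Their positions in $S$ are fixed in advance. The hypothesis gives $N+m\le n/2$. Every iterate has norm at most $5/\epsilon$.

**Accuracy of the estimates.** Assumption 1 gives $\|\nabla F(0)\|\le\sqrt2$, so $\mathbb E\|v_i\|^\alpha\le3^\alpha$. The vector $\mathbf g_0$ is an average of $N$ independent terms with mean $\mathbb E\operatorname{clip}_\tau(v_1)$. Its bias is at most $9\tau^{1-\alpha}\le\epsilon/32$. Each term has norm at most $\tau$ and second moment at most $3\epsilon\tau+9\tau^{2-\alpha}\le4\epsilon\tau$. Lemma 13 gives $\|\mathbf g_0-\nabla F(0)\|\le\epsilon/16$ with probability $1-\delta/4$.

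At step $t$, condition on the past. A centered gradient difference has norm at most $p(t)\epsilon$ by smoothness, and expected norm at most $2$ by Assumption 2. Its second moment is thus at most $2p(t)\epsilon$. By Lemma 13, with probability $1-\delta/4$, every batch average has error at most $C\epsilon/(\lambda\sqrt{C_0})$. Each $\mathbf g_t$ involves at most $1+\log_2T\le C\lambda$ batches. For large $C_0$,
$$\|\mathbf g_t-\nabla F(\mathbf w_t)\|\le\epsilon/8\quad\text{for all }t.\tag{3}$$

**Descent.** Let $H$ be $1$-smooth with $\|\mathbf h_t-\nabla H(\mathbf w_t)\|\le\epsilon/4$. If the algorithm stops at step $t$, then $\|\nabla H(\mathbf w_t)\|\le\epsilon$. Otherwise
$$H(\mathbf w_{t+1})\le H(\mathbf w_t)-\frac\epsilon2\Big(\|\mathbf h_t\|-\frac\epsilon4\Big)+\frac{\epsilon^2}8<H(\mathbf w_t)-\frac{\epsilon^2}8.\tag{4}$$
For $H=F$ this cannot happen $T$ times. Hence $\|\nabla F(\hat{\mathbf w})\|\le\epsilon$.

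**The empirical gradient.** The expected number of kept indices is at most $3N/(\epsilon\tau)$. By Chernoff's bound, with probability $1-\delta/4$ there are at most $m_0=\lceil C\lambda\epsilon^{-2}\rceil$ of them.

Fix $K\subseteq[N]$ with $|K|\le m_0$, and let $\mathbf w_K$ be the output when the kept set is $K$. Put
$$X_i=\nabla f(\mathbf w_K;z_i)-\nabla f(0;z_i)-\nabla F(\mathbf w_K)+\nabla F(0),$$
so that $\|X_i\|\le10/\epsilon$. Condition on the examples in $K$ and in the batches. The other $X_i$ are then independent and centered, with second moments at most $20/\epsilon$. Apply Lemma 13 and a union bound over the at most $(n+1)^{m_0}$ sets $K$. With probability $1-\delta/4$,
$$\Big\|\frac1n\sum_{i=1}^nX_i\Big\|\le\frac{10(m+m_0)}{n\epsilon}+C\sqrt{\frac{m_0\lambda}{n\epsilon}}+\frac{Cm_0\lambda}{n\epsilon}\le\epsilon+\frac{C\lambda^4}{n\epsilon^4}$$
for all these sets. The triangle inequality completes the proof. ∎

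### A.2 Proof of Theorem 7

By (2), $\|\nabla f(0;z)\|\le\sqrt2$. So (3) holds with $\tau=300/\epsilon$, and $n_t\le C\lambda^4\epsilon^{-3}\le n/2$. Let
$$\mathbf e_t=\frac1n\sum_{i>n_t}\big(\nabla f(\mathbf w_t;z_i)-\nabla F(\mathbf w_t)\big).$$
Given $\mathbf w_t$, the summands are independent and centered. They have norm at most $C/\epsilon$ and expected norm at most $1$. By Lemma 13, with probability $1-\delta/2$ we have $\|\mathbf e_t\|\le\epsilon/8$ for all $t$. Since
$$\mathbf h_t-\nabla F_S(\mathbf w_t)=(1-n_t/n)\big(\mathbf g_t-\nabla F(\mathbf w_t)\big)-\mathbf e_t,$$
inequality (4) applies to $H=F_S$. As $F_S\ge0$ and $F_S(0)\le1$, the algorithm stops at some $t$ with $\|\nabla F_S(\mathbf w_t)\|\le\epsilon$ and $F_S(\mathbf w_t)\le1$. Finally,
$$(1-n_t/n)\nabla F(\mathbf w_t)=\nabla F_S(\mathbf w_t)-\mathbf e_t-\frac1n\sum_{i\le n_t}\nabla f(\mathbf w_t;z_i).$$
By Cauchy–Schwarz and (2), the last term has norm at most $\sqrt{2n_t/n}$. ∎

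### A.3 Proof of Theorem 9

Let $k$ be a large integer, and set
$$\mu=1/k,\quad\nu=k^{-8},\quad\gamma=e^{-k^2},\quad\Gamma=200\log k,\quad t_j=j\Gamma,\quad R=t_{2k+1}.$$
We assume $n\le R^2k^3$, so $n\le k^6$. We use the following conventions.

- Constants are absolute until Step 8.
- A quantity is *negligible* if it is eventually smaller than every power of $1/k$.
- $\varsigma$ is a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- A subscript $Q$ means an average over $z\sim Q$, and a subscript $S$ means the sample average.
- For a $C^{1,1}$ function, a bound on the second derivative means a local Lipschitz bound on the gradient.

We first work in a Hilbert space and pass to finite dimension in Step 8.

#### Step 1. Tables and masks

There are $k$ rounds. Round $l$ has variables $b_l\in\mathbb R^{2k}$ and $x_l=(x_l(\omega))_{\omega\in\Omega_l}$, with $x_l(\omega)\in\mathbb R^{d_l}$. The finite set $\Omega_l$ is defined below from $d_1,\dots,d_{l-1}$. The integer $d_l$ is then chosen sufficiently large. Write
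$$\xi=(\xi_1,\dots,\xi_{2k})=(b_1,x_1,\dots,b_k,x_k).$$
An extra variable $x_0\in\mathbb R^{d_0}$ is used in Step 5. For it, $\Omega_0$ is a single point and $\Psi_0=1$.

A *table* is $z=(g_0,\dots,g_k)$, where $g_l$ has the shape of $x_l$ and entries in $[-d_l^{-1/2},d_l^{-1/2}]$. For $\|x\|\le3$ and a unit vector $e$, define the unit vector
$$\mathsf u(x,e)=\tfrac15\Big(x+e,\ x-e,\ \sqrt{23-2\|x\|^2}\Big).$$
For blocks of norm at most $3$, define recursively
$$\begin{aligned}
\sigma_l&=\Big(\tfrac{\chi_1}k,\tfrac{\sqrt k\,s_1}4,\dots,\tfrac{\chi_{l-1}}k,\tfrac{\sqrt k\,s_{l-1}}4,0,\dots,0\Big)\in\mathbb R^{2k},\\
\chi_l&=\varsigma\big(4-\|b_l-\sigma_l\|^2/\nu^2\big),\\
u_{2l-1}&=\mathsf u\big(b_l,\mathbf 1/\sqrt{2k}\big),\qquad\Psi_l=\bigotimes_{j<2l}u_j^{\otimes k^{50(2l-j)}},\\
u_{2l}&=\mathsf u\big(x_l,\Psi_l\otimes\mathbf 1/\sqrt{d_l}\big),\qquad r_l=\langle x_l,\Psi_lg_l\rangle,\qquad s_l=\chi_lr_l.
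\end{aligned}$$
Here $\Omega_l$ is the coordinate set of the unit vector $\Psi_l$, and $\Psi_lg_l=(\Psi_l(\omega)g_l(\omega))_\omega$ has norm at most $1$. The formulas also define $r_0$ and $\sigma_{k+1}$, and they define $r_l,s_l$ for $x_l$ of any norm.

We call $\sigma_l(z)$ the *signature* of $z$. The variable $b_l$ will be a guess of the signature of a fresh example.

If the recursion for $\sigma$ is run on other inputs $b_l',r_l'$, then
$$\|\sigma'_{l+1}-\sigma_{l+1}\|\le k^9\big(\|\sigma'_l-\sigma_l\|+\|b'_l-b_l\|+|r'_l-r_l|\big),\tag{5}$$
because $\chi_l$ is $C/\nu$-Lipschitz and $|r_l|\le3$.

**Lemma 16.** *There are masks $m_l(\omega;z)\in\{0,1\}$, depending only on $\omega$ and $g_1,\dots,g_{l-1}$, such that for all $\xi$ and $z$,*
$$\sum_\omega\Psi_l(\omega)^2m_l(\omega;z)\ \begin{cases}\ge1-\gamma^2&\text{if }\|b_l-\sigma_l(z)\|\le2\nu,\\ \le\gamma^2&\text{if }\|b_l-\sigma_l(z)\|>4\nu.\end{cases}$$

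*Proof.* Under the law $\Psi_l^2$, the index $\omega$ consists of $k^{50(2l-j)}$ independent draws from each law $u_j^2$, $j<2l$. Under $\mathsf u(x,e)^2$, the function $\frac{25}4(h,-h,0)$ has mean $\sum_ix_ie_ih_i$. Taking $h=\sqrt{d_i}\,g_i$ gives a bounded unbiased estimate of $r_i$. Coordinate indicators give estimates of $b_i/\sqrt{2k}$.

Average these estimates over the draws. By Hoeffding's inequality, with probability $1-\gamma^2$ the estimate obtained from $u_j$ has error at most $\nu k^{-10(2l-j)}$ for every $j<2l$. Run the recursion on the estimates. By (5), the result $\hat b_l-\hat\sigma_l$ is then within $\nu$ of $b_l-\sigma_l$. Set $m_l=\mathbb 1\{\|\hat b_l-\hat\sigma_l\|\le3\nu\}$. ∎

We also need derivative bounds. Along a line with velocity $\dot\xi$, put $N_0=0$ and $N_j=k^{60}(N_{j-1}+\|\dot\xi_j\|)$. Every quantity above that involves only $\xi_1,\dots,\xi_j$ has first derivative at most $N_j$ and second derivative at most $N_j^2$.

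This follows by induction. The vector $u_j$ satisfies these bounds with $Ck^{-60}N_j$ in place of $N_j$. If unit vectors have derivative bounds $a_i$ and $a_i^2$, their tensor product has bounds $\sum a_i$ and $(\sum a_i)^2$. This handles $\Psi_l$, since $C\sum_{i\ge1}k^{-10i}\le1$. The other formulas cost a factor of at most $k^9$.

In particular,
$$N_j\le2k^{-40}\quad\text{if }t\ge t_j+\Gamma/2\text{ and }\|\dot\xi_i\|\le e^{t_i-t}\text{ for all }i\le j.\tag{6}$$

#### Step 2. The distribution

Let $\beta=k^2-1$. Draw a table $\theta$ with independent entries. Each entry of $\sqrt{d_l}\,\theta_l$ has density proportional to $(1-s^2)^{\beta/2-1}$ on $[-1,1]$, and so has second moment $\mu^2$.

To sample $z\sim P_\theta$, draw independent entries $\zeta_l(\omega)\in\{\pm d_l^{-1/2}\}^{d_l}$ with mean $\theta_l(\omega)$. Then set $g_l(\omega)=m_l(\omega;z)\zeta_l(\omega)$ successively for $l=0,\dots,k$, with $m_0=1$. Write $\zeta_{il}$ for the draws of training example $i$, and put
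$$e_{il}=\sum_\omega\Psi_l(\omega)m_l(\omega;z_i)\big\langle x_l(\omega),\zeta_{il}(\omega)-\theta_l(\omega)\big\rangle.$$
For sufficiently large $d_l$, each of the following has probability at least $1-\gamma$.

- **(E1)** $\big|\|\theta_l(\omega)\|^2-\mu^2\big|\le\gamma$ for all $l,\omega$.
- **(E2)** $\|\sum_ih_i(\zeta_{il}(\omega)-\theta_l(\omega))\|^2\le5\|h\|^2$ for all $l,\omega$ and $h\in\mathbb R^n$.
- **(E3)** For a given rule that computes $(x_0,\xi)$, with blocks of norm at most $3$, from $S$ and independent randomness, $|\sum_ie_{il}-\beta r_l(\theta)|\le1$ for $l=0,\dots,k$.

Event (E1) is the law of large numbers. For (E2), the Gram matrix has diagonal entries at most $4$, and Chebyshev's inequality makes all other entries at most $1/n$ in absolute value.

For (E3), note that the masks are functions of observed entries. The likelihood therefore factors over the entries of $\theta$, and these remain independent given $S$. Let $n_\omega=\sum_im_l(\omega;z_i)$. By Beta conjugacy, the posterior mean of $\theta_l(\omega)$ is $\hat\theta_l(\omega)=\sum_ig_{il}(\omega)/(n_\omega+\beta)$. Hence
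$$\sum_ie_{il}-\beta r_l(\theta)=\sum_\omega\Psi_l(\omega)(n_\omega+\beta)\big\langle x_l(\omega),\hat\theta_l(\omega)-\theta_l(\omega)\big\rangle.$$
Given $S$ and the rule's randomness, this has mean zero and variance at most $9(n+\beta)^2/d_l$. Chebyshev's inequality proves (E3).

From now on $\theta$ satisfies (E1). The next two lemmas say that a fresh example behaves like the table $\theta$, while many training examples do not.

**Lemma 17.** *Fix $\xi$. With probability $1-\gamma$ over $z\sim P_\theta$, the differences between the values of $\sigma_l$, $\chi_l$ and $s_l/(1+\|x_l\|)$ at $z$ and at $\theta$ are negligible, uniformly in $\xi$ and $l$, wherever they are defined.*

*Proof.* For large $d_l$, Chebyshev's inequality gives $|\langle x_l,\Psi_l(\zeta_l-\theta_l)\rangle|\le\gamma\|x_l\|$ for all $l$. If $\chi_l(z)\ne0$, Lemma 16 gives $\|\Psi_l(g_l-\zeta_l)\|\le\gamma$, so $|r_l(z)-r_l(\theta)|\le2\gamma\|x_l\|$. If $\chi_l(z)=0$, replacing $r_l(z)$ by $r_l(\theta)$ changes nothing. By (5), the signatures differ by at most $k^{10k}\gamma$, which is negligible. The other claims follow. ∎

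Let
$$D_{il}=\|\sigma_l(z_i)-\sigma_l(\theta)\|,\qquad\Xi_l=\frac1n\sum_i\Big(1-e^{-D_{il}^2/(2\nu^2)}\Big).$$
Both are nondecreasing in $l$. Call round $l$ *good* if $\|b_l-\sigma_l(\theta)\|\le\nu$ and $r_l(\theta)\ge\mu/2$.

**Lemma 18.** *On (E2) and (E3), if at least $k/2$ rounds are good, then $\Xi_{k+1}\ge ck^3/n$.*

*Proof.* The sets $I_l=\{i:D_{il}\le5\nu<D_{i,l+1}\}$ are disjoint. Fix a good round $l$, so that $\chi_l(\theta)=1$. An index $i\notin I_l$ falls into one of two cases.

- If $D_{il}>5\nu$, Lemma 16 and Cauchy–Schwarz give $|e_{il}|\le6\gamma$.
- If $D_{i,l+1}\le5\nu$, then $\chi_l(z_i)\ge1-5k\nu$ and $|s_l(z_i)-r_l(\theta)|\le20\nu$. Lemma 16 gives $|e_{il}-r_l(z_i)+r_l(\theta)|\le3\gamma$. Hence $|e_{il}|\le16k\nu$.

By (E3),
$$\sum_{i\in I_l}e_{il}\ge\beta\mu/2-1-16k\nu n\ge k/4.$$
By (E2), the same sum is at most $\sum_\omega|\Psi_l(\omega)|\,\|x_l(\omega)\|\sqrt{5|I_l|}\le3\sqrt{5|I_l|}$. Thus $|I_l|\ge k^2/720$. Summing over good rounds, at least $k^3/1440$ examples have $D_{i,k+1}>5\nu$. ∎

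#### Step 3. A potential that forces good rounds

Introduce a time variable $t\in\mathbb R$. At $(t,\xi)$, measure derivatives in the *local norm*
$$\|(\dot t,\dot\xi)\|^2=\dot t^2+\sum_je^{2(t-t_j)}\|\dot\xi_j\|^2.$$
Define
$$B=\sum_je^{2(t-t_j)}(\|\xi_j\|-2)_+^2,\qquad J=2-\frac t{2R}+\operatorname{dist}(t,[0,2R])^2+B.$$
We have $J\ge B+3/4$. The set $\mathcal K=\{J\le12\}$ is compact, and on it
$$\|\xi_j\|\le2+4e^{t_j-t}.\tag{7}$$

Let $\bar A_j=1/\nu$ for odd $j$ and $\bar A_j=1$ for even $j$. Choose smooth nondecreasing weights $A_j(t)$, with $A_j,A_j',|A_j''|\le Ce^{t-t_j}$, such that:

- $A_j=0$ when $e^{t-t_j}\le\nu/e$;
- $A_j=e^{t-t_j}$ when $\nu\le e^{t-t_j}\le\bar A_j$;
- $A_j$ is constant when $e^{t-t_j}\ge e\bar A_j$.

Let $\Lambda$ be smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Set $V(t,\xi;z)=\sum_jV_j$, where
$$V_{2l-1}=100\mu\,\Lambda\big(A_{2l-1}^2\|b_l-\sigma_l\|^2\big),\qquad V_{2l}=100A_{2l}^2\,\chi_l\big(\mu\|x_l\|^2-2r_l+\mu\big).$$
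A term with zero weight is zero. By (7), $V$ is defined on $\mathcal K$. Call $j$ *current* if $|t-t_j|\le\Gamma/2$, breaking ties arbitrarily.

**Lemma 19.** *On $\mathcal K$, for every table, $J$, $V$ and their first two derivatives are bounded by $C$. Up to an error of $k^{-30}$, the gradient of $V$ is the gradient of the current term $V_j$ in $(t,\xi_j)$, or zero if no index is current.*

*Proof.* The function $B$ is $e^{2t}$ times the squared distance from $(e^{-t_j}\xi_j)_j$ to a convex set. This gives the claim for $J$, together with
$$\partial_tB=2B,\qquad\|\nabla_\xi B\|^2=4B.\tag{8}$$

Terms after the current one vanish, and terms before it do not depend on $t$. Each term depends on the earlier blocks through the quantities of Step 1, with first derivatives at most $C/\nu$ and second derivatives at most $C/\nu^2$. By (6), all derivatives involving an earlier block total at most $k^{-30}$.

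An even current term has bounded derivatives in $(t,\xi_j)$ by (7) and the bounds on $A_j$. An odd current term is locally constant unless $A_j\|b_l-\sigma_l\|\le2$. In that case $(A_j'+|A_j''|)\|b_l-\sigma_l\|\le C$. Indeed, $A_j'+|A_j''|\le CA_j$ when $e^{t-t_j}\ge\nu$, and otherwise we use (7) and $\|\sigma_l\|\le k$.

It remains to bound $V$ itself. Each finished term is $O(\mu)$, apart from a bounded multiple of $s_l$. Let $l$ be the last finished round with $\chi_l\ne0$, if there is one. Then $\|\sigma_l\|\le4$, so $\sum_{i<l}|s_i|\le4\|\sigma_l\|\le16$. Also $|s_l|\le3$. ∎

**Lemma 20.** *There is $c_0>0$ with the following property. Suppose that at $(t,\xi)\in\mathcal K$ the function $J+V(\cdot;\theta)$ is at most $9$ and has gradient at most $c_0/R$. Then $t>2R$, and at least $k/2$ rounds are good.*

*Proof.* Put $\xi^*_{2l-1}=\sigma_l(\theta)$ and $\xi^*_{2l}=\Psi_l\theta_l/\mu$. Both have norm at most $2$. By (E1),
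$$\mu\|x_l\|^2-2r_l(\theta)+\mu=\mu\|x_l-\xi_{2l}^*\|^2+O(k\gamma),\tag{9}$$
and the error does not depend on $t$ or $x_l$.

Let $j$ be current. The $\xi_j$-gradient of $V_j$ is a non-negative multiple of $\xi_j-\xi_j^*$. That of $B$ is a non-negative multiple of $\xi_j$, and vanishes unless $\|\xi_j\|>2$. Their inner product is non-negative, so each has norm at most $c_0/R$. In the other blocks, Lemma 19 bounds the gradient of $B$ by $c_0/R+k^{-30}$. By (8), $B\le C/R^2$. This last bound also holds when no index is current.

Suppose $\nu\le e^{t-t_j}\le e\bar A_j$. Up to a negligible error,
$$\partial_tV_j=\frac{A_j'}{A_j}\,e^{t-t_j}\|\xi_j-\xi_j^*\|\cdot\|\nabla_{\xi_j}V_j\|\le\frac{Cc_0}R.$$
Here $e^{t-t_j}\|\xi_j-\xi_j^*\|$ is bounded by (7) for even $j$, and wherever $\Lambda'\ne0$ for odd $j$. If $e^{t-t_j}<\nu$, then $\partial_tV_j\le C(B+\nu^2)$. If $e^{t-t_j}>e\bar A_j$, then $\partial_tV_j=0$.

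So for $t\le2R$,
$$\partial_t(J+V)\le-\frac1{2R}+\frac{Cc_0}R+\frac C{R^2}.$$
For small $c_0$ this contradicts the hypothesis. Hence $t>2R$, and $A_j\ge\bar A_j$ for all $j$. Since $J\ge3/4$,
$$\frac1k\sum_l\Big[\Lambda\big(\|b_l-\sigma_l(\theta)\|^2/\nu^2\big)+\chi_l(\theta)\|x_l-\xi^*_{2l}\|^2\Big]\le0.09.$$
At least half of the brackets are at most $0.18$. For those rounds, $\|b_l-\sigma_l(\theta)\|\le\nu$ and $\chi_l(\theta)=1$, so $r_l(\theta)=\mu\langle x_l,\xi_{2l}^*\rangle\ge\mu/2$. ∎

Round $l$ starts at time $t_l^*=t_{2l-1}-\Gamma/2$.

**Lemma 21.** *On (E2), $V_S\ge-Ck/\sqrt n$ throughout $\mathcal K$. Let $l\le k$ be the last round with $t_l^*\le t$, or $l=1$ if there is none. Then*
$$|V_S-V(\theta)|\le C\big(\sqrt{\Xi_l}+k/\sqrt n\big),\qquad\|\nabla V_S-\nabla V(\theta)\|\le C\big(\mu\sqrt{\Xi_l}+1/\sqrt n\big).$$

*Proof.* Consider a round $l'$ with $A_{2l'}\ne0$. Lemma 16 and (E2) give
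$$\Big\|\frac1n\sum_i\chi_{l'}(z_i)\Psi_{l'}(g_{il'}-\theta_{l'})\Big\|\le\sqrt{5/n}+\gamma.$$
So replacing $r_{l'}(z_i)$ by $r_{l'}(\theta)$ changes the sample average of $V_{2l'}$ by $O(n^{-1/2})$. If this term is current, its gradient in $(t,x_{l'})$ changes by $O(n^{-1/2})$ too. With (9), this proves the first claim.

After the replacement, each term depends on $z_i$ only through a signature of index at most $l$. The term, and its gradient in $(t,\xi_j)$ if it is current, are bounded by $C\mu$ and are $C\mu/\nu$-Lipschitz in that signature. Now use $\frac1n\sum_i\min\{1,D_{il}/\nu\}\le C\sqrt{\Xi_l}$ and Lemma 19. ∎

#### Step 4. Passing to a Hilbert space

Let $X=(e^{-t_j}\xi_j)_j$. For $2\le l\le k+1$, put
$$X_l=\big(e^{t_l^*-t_j}\xi_j\big)_{j\le2l-2},\qquad\rho_l(t)=R_l\,\varsigma\Big(\frac{t-t_l^*+1}{R_l}\Big),$$
where $R_l=1$ for $l\le k$ and $R_{k+1}=R$. Define
$$\Phi(t,\xi)=\Big(t,\ \big(\varsigma(2-|t-m|)\,\phi(e^mX)\big)_{m\in\mathbb Z},\ \big(\rho_l(t)\phi(X_l)\big)_{l=2}^{k+1}\Big).$$

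This map satisfies Lemma 14 for the local norms, with absolute constants. For the derivative bounds, only indices $m$ with $|t-m|<2$ contribute. In the last group, each $\xi$-derivative gains a factor $Ce^{t_l^*-t}$, while $\rho_l(t)\le C(t-t_l^*+1)_+$, and only one $\rho_l$ varies at a time. For the separation, use the first coordinate if the two times differ by at least $1/2$. Otherwise use the integer $m$ nearest to $t$.

On the tube of $\Phi$, put $\tilde J(y)=100\operatorname{dist}(y)^2/r_*^2+J(\pi(y))$ and
$$U(y;z)=10+\varsigma\big(12-\tilde J(y)\big)\big(\tilde J(y)+V(\pi(y);z)-10\big).$$
Set $U=10$ elsewhere. Thus $U$ has a narrow valley along the image of $\Phi$, a device familiar from [22]. By Lemmas 14 and 19, $U$ and its first two derivatives are bounded by $C$. At $y_0=\Phi(0,0)$ we have $U=2$, and $U=10$ whenever $\|y-y_0\|\ge C_1R$.

Let $Q$ be a distribution on tables with $V_Q\ge-1/2$ on $\mathcal K$. Then $U_Q\ge0$. Suppose $U_Q(y)\le8$ and $\|\nabla U_Q(y)\|\le\epsilon_1$. Then at $\pi(y)\in\mathcal K$,
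$$J+V_Q\le8,\qquad\|\nabla(J+V_Q)\|\le C\epsilon_1,\qquad\text{and}\quad\operatorname{dist}(y)\le C\epsilon_1.\tag{10}$$
Indeed, $U_Q(y)\le8$ forces $\tilde J(y)<11$, so the cutoff equals $1$. The map $\pi$ is constant on the segment from $y$ to $\Phi(\pi(y))$, and differentiating along it bounds the distance. Smoothness then gives $\|\nabla U_Q(\Phi(\pi(y)))\|\le C\epsilon_1$. Finally, $U_Q\circ\Phi=J+V_Q$ near $\pi(y)$.

#### Step 5. Removing stationary points of high risk

Let $\rho_0=1/(2+2C_2)$, where the constant $C_2$ bounds $\|\nabla U\|$. Parametrize the circle by $\vartheta\in[0,5]$. Define $\mathsf r$ and $\mathsf e$ by the following table, making each transition with $\varsigma$.

| $\vartheta$ | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ |
|---|---|---|---|---|---|
| $\mathsf r$ | $C_1R\to\rho_0$ | $\rho_0$ | $\rho_0\to C_1R$ | $C_1R$ | $C_1R$ |
| $\mathsf e$ | $0$ | $0\to1$ | $1$ | $1\to\frac12$ | $\frac12\to0$ |

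Define $\mathsf b$ by
$$\mathsf b'=-\tfrac15-3\mathsf e'\,\mathbb 1_{[1,2]}-8\mathsf e'\,\mathbb 1_{[3,4]}.$$
The right side integrates to $-1-3+4=0$, so $\mathsf b$ is periodic.

Extend the three functions smoothly to $\mathbf p\in\mathbb R^2$, so that they depend only on the angle in the annulus $3/4\le\|\mathbf p\|\le5/4$. Keep $\mathsf r\ge\rho_0$, and keep $\mathsf r/R,\mathsf e,\mathsf b$ bounded in $C^2$. Add a constant to $\mathsf b$ so that $\mathsf b+\mathsf eU\ge0$. Put
$$W(\mathbf p,y)=\int_{-\infty}^{(\|y-y_0\|-\mathsf r(\mathbf p))/\rho_0}\varsigma(s)\,ds,\qquad I(\mathbf p,y;z)=\mathsf b(\mathbf p)+\mathsf e(\mathbf p)U(y;z).$$

Let $\psi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ for $\|\mathbf p\|\le1/4$ and to $0$ for $\|\mathbf p\|\ge1/2$. Let $M\ge0$ be smooth, with $M(\mathbf p)=C_3(1-\|\mathbf p\|)^2$ for $\|\mathbf p\|\ge1/4$ and a large constant $C_3$. With $q\in\mathbb R^{d_0}$ and $x_0=q/\sqrt{1+\|q\|^2}$, define
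$$\begin{aligned}
f^\circ={}&R^2M(\mathbf p_1)+W(\mathbf p_1,y_1)+I(\mathbf p_1,y_1;z)\\
&+R^6M(\mathbf p_2)+R^2\big[W(\mathbf p_2,y_2)+\psi(\mathbf p_1)I(\mathbf p_2,y_2;z)\big]\\
&+R^6\big[\tfrac\mu2\|q\|^2+\psi(\mathbf p_2)(1-r_0(z))\big].
\end{aligned}$$
We regard $f^\circ$ as a function of the scaled variable
$$\mathbf w^\circ=(R\mathbf p_1,\ y_1,\ R^3\mathbf p_2,\ R^2y_2,\ R^6q).$$
It is non-negative, and with this scaling each summand is $C$-smooth.

**Lemma 22.** *Suppose $V_Q\ge-1/2$ on $\mathcal K$ and $\|\mathbb E_Qg_0-\theta_0\|\le1/R$. If $\|\nabla f_Q^\circ\|\le\epsilon_1\le c/R$, then one of the following holds:*

1. *for $y=y_1$ or $y=y_2$, we have $U_Q(y)\le8$ and $\|\nabla U_Q(y)\|\le2\epsilon_1$;*
2. *$r_0(\theta)\ge c\mu$.*

*Proof.* Apart from the terms containing $M$, the derivatives in $\mathbf p_1$ and $\mathbf p_2$ are $O(R^2)$ and $O(R^6)$ respectively. For large $C_3$, each $\mathbf p_i$ therefore lies in the annulus or in the disc of radius $1/4$.

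Suppose some $\mathbf p_i$ lies in the annulus, and take the first such $i$. Then $H=W+I_Q$ satisfies $\|\nabla_yH\|\le\epsilon_1$ and $|\partial_\vartheta H|\le CR\epsilon_1\le1/20$ at $(\mathbf p_i,y_i)$. Four of the five sectors are impossible.

- On $[0,1]$, we have $\partial_\vartheta W\le CR\|\nabla_yW\|=CR\|\nabla_yH\|\le1/20$. So $\partial_\vartheta H\le-3/20$.
- On $[1,2]$, we must have $\|y-y_0\|\le2\rho_0$, since otherwise $\|\nabla_yW\|=2+2C_2$. Hence $U_Q\le3$, and $\partial_\vartheta H=-\frac15+\mathsf e'(U_Q-3)\le-\frac15$.
- On $[2,3]$, we have $\partial_\vartheta W\le0$, so $\partial_\vartheta H\le-\frac15$.
- On $[4,5]$, we have $\partial_\vartheta H=-\frac15+\mathsf e'U_Q\le-\frac15$.

On $[3,4]$, $\partial_\vartheta H=-\frac15+\mathsf e'(U_Q-8)$ with $\mathsf e'\le0$. This forces $U_Q<8$. Then $W$ vanishes near $y$, and $\mathsf e\ge1/2$ gives the first alternative.

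If both $\mathbf p_i$ lie in the disc, then $\|\mu q-Dx_0(q)\theta_0\|\le2/R=o(\mu)$. The matrix $Dx_0(q)$ is symmetric, with eigenvalues in $[(1+\|q\|^2)^{-3/2},1]$, and $q$ is an eigenvector. Since $\|\theta_0\|=(1+o(1))\mu$, we get $\|q\|\le2$ and then $\|q\|\ge1/12$. Taking the inner product with $q$ gives $\langle q,\theta_0\rangle\ge\mu\|q\|^2-o(\mu)$, which implies the second alternative. ∎

#### Step 6. The loss

We now add terms that convert differences of signatures into differences of gradients. Fix $a\in(0,1]$.

For $2\le l\le k+1$, let $Y_l$ be the component of $y$ in which $\Phi$ stores $\rho_l\phi(X_l)$. When $Y_l/R_l$ is in the tube of $\phi$, its nearest point determines $X_l$, and hence $\xi_1,\dots,\xi_{2l-2}$. Using these blocks, and the distance and radius of that tube, put
$$\kappa_l=\varsigma\Big(2-\frac{4\operatorname{dist}^2}{r_*^2}\Big)\prod_{j\le2l-2}\varsigma(8-\|\xi_j\|^2),\qquad\Theta_l(y;z)=aR_l\,\kappa_l\,\phi\big(\sigma_l(z)/\nu\big).$$
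Set $\Theta_l=0$ off the tube and wherever $\kappa_l=0$. As functions of $Y_l/R_l$, the first two derivatives of $\kappa_l$ are at most $C$, and by (6) those of $\phi(\sigma_l/\nu)$ are at most $k^{-30}$.

The *probes* are the functions $\Theta_l(y_1;z)$, $\Theta_l(y_2;z)$ and $\Theta_0=R^3r_0(z)$. Put $R_0=R^3$. Different probes depend on different components of $\mathbf w^\circ$, and
$$\|\Theta_l\|\le R_l,\qquad\|D\Theta_l\|\le C,\qquad\|D^2\Theta_l\|\le C/R_l.$$

Give each probe a new variable $v$. Let $\mathrm{Hub}_\tau$ be the function with $\mathrm{Hub}_\tau(0)=0$ and gradient $\operatorname{clip}_\tau$. The loss is
$$f(\mathbf w;z)=f^\circ(\mathbf w^\circ;z)+\sum_{\text{probes}}\mathrm{Hub}_{3R_l}(v-\Theta_l).$$
It is non-negative and $C$-smooth. Take the starting point with $\|\mathbf p_i\|=1$, $y_i=y_0$, $q=0$ and every $v=0$. There $f\le C$.

We check the variance. Fix $\mathbf w$ and let $z\sim P_\theta$. By Lemma 17, and Chebyshev's inequality for $r_0$, the quantities $U$, $r_0$ and $\phi(\sigma_l/\nu)$ differ negligibly in $L^2$ from their values at $\theta$.

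- The sample-dependent parts of $\nabla f^\circ$ are bounded, except for multiples $O(R^3)$ of $U$ and $r_0$.
- For $l\ge2$, the gradient of the Huber term differs from its value at $\theta$ by $O(Rk^{-30})$ in $L^2$.
- For $\Theta_0$, the $v$-gradient fluctuates negligibly. The rest is bounded, because $\|D\Theta_0\|\le R^{-3}$.

So the gradient noise has variance at most $C$ at every point.

Also, $|F-f(\cdot;\theta)|$ is uniformly negligible. A $C$-smooth function bounded in absolute value by $s$ has gradient at most $2\sqrt{Cs}$. Therefore
$$\sup_{\mathbf w}\|\nabla F(\mathbf w)-\nabla f(\mathbf w;\theta)\|\ \text{ is negligible.}\tag{11}$$

#### Step 7. The gradient discrepancy

Fix a learner. Apply (E3) to the $x_0$ of its output and to the blocks $\xi$ of $\pi(y_1)$ and $\pi(y_2)$. Replace $\xi$ by zero if it is undefined or has a block of norm above $3$. By averaging over the prior, there is a $\theta$ satisfying (E1) for which (E2) and these instances of (E3) hold with probability $1-C\gamma$. We work on this event.

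Let $c_1$ be a small constant.

- For part (a), take $a=1$ and let $Q$ be the point mass at $\theta$. Suppose $\|\nabla F\|\le c_1/R$.
- For part (b), assume $n\ge R^4$, take $a=\sqrt{n/(R^2k^3)}$, and let $Q$ be the empirical distribution. Suppose, for a contradiction, that $\|\nabla F_S\|\le c_1/R$ and $\|\nabla F\|\le c_1/(aR)$.

In both cases $\|\nabla f_Q\|\le2c_1/R$, using (11) for (a). The distribution $Q$ meets the hypotheses of Lemma 22, by (9) for (a) and by Lemma 21 and (E2) for (b).

If some probe had $\|v\|\ge2R_l$, the derivative of its Huber term in the direction of $v$ would be at least $R_l/3$ for every table. This is impossible. So near the output, every Huber term equals $\frac12\|v-\Theta_l\|^2$ for every table. Comparing $v$-gradients gives
$$\mathcal G:=\Big(\sum_{\text{probes}}\|\Theta_{l,S}-\Theta_l(\theta)\|^2\Big)^{1/2}\le\|\nabla F_S\|+\|\nabla F\|+\text{negligible}.\tag{12}$$
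We will show that, with $c$ independent of $c_1$,
$$\mathcal G\ge c\,aRk^3/n.\tag{13}$$

**The output is nearly stationary for $f_Q^\circ$.** The $Q$-average of a Huber term is $\frac12\|v-\Theta_{l,Q}\|^2+\frac12\operatorname{Var}_Q\Theta_l$. The first parts together have gradient at most $C\|\nabla f_Q\|$. In case (a) the variances vanish.

In case (b), (E2) gives $\|\nabla\operatorname{Var}_Q\Theta_0\|\le10/n$. For $l\ge2$, write $\phi_z=\phi(\sigma_l(z)/\nu)$, a unit vector. Then
$$\operatorname{Var}_Q\Theta_l=(aR_l\kappa_l)^2\big(1-\|\phi_S\|^2\big),\qquad1-\|\phi_S\|^2\le2\|\phi_S-\phi_\theta\|.$$
Hence $\|\nabla\operatorname{Var}_Q\Theta_l\|\le Ca\|\Theta_{l,S}-\Theta_l(\theta)\|+k^{-20}$. By (12), these gradients have total norm at most $Cc_1/R$. In both cases, therefore, $\|\nabla f_Q^\circ\|\le Cc_1/R$, and Lemma 22 applies.

**The second alternative.** Here (E3) gives
$$\mathcal G\ge\frac{R^3}n\sum_ie_{i0}\ge\frac{R^3(c\beta\mu-1)}n\ge\frac{cRk^3}n,$$
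which implies (13).

**The first alternative.** Now (10) holds at $(t,\xi)=\pi(y)$, with $\epsilon_1=Cc_1/R$. If $\rho_l(t)=R_l$, then $Y_l/R_l$ is within $O(1/R)$ of $\phi(X_l)$. So $\kappa_l=1$, and the vectors $\phi_z$ used by the probe are within $k^{-30}$ of those computed from $\xi$. Taking the inner product with $\phi_\theta$ and using Lemma 15, we get
$$\mathcal G\ge aR_l\big(\Xi_l-2k^{-30}\big)\qquad\text{whenever }\rho_l(t)=R_l.\tag{14}$$

In case (a), Lemma 20 applies directly. In case (b), let $l$ be as in Lemma 21. Either $l=1$ and $\Xi_l=0$, or (12) and (14) give
$$\Xi_l\le\frac3{a^2R}+2k^{-30}\le4(k/R)^3.$$
Since $k/R\to0$ and $n\ge R^4$, Lemma 21 shows that $V_S$ and $V(\theta)$ differ by $o(1)$ in value and by $o(1/R)$ in gradient. So Lemma 20 applies in this case too.

Thus $t>2R$, and at least half of the rounds are good. Lemma 18 and (14) with $l=k+1$ prove (13).

**Conclusion.** In case (a), $Rk^3/n\ge1/R$. For small $c_1$, (12) and (13) give
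$$\|\nabla F\|\le c_1/R\quad\Longrightarrow\quad\|\nabla F_S\|\ge cRk^3/n.\tag{15}$$
In case (b), $aRk^3/n=1/(aR)=\sqrt{k^3/n}$. For small $c_1$, (12) contradicts (13). Hence
$$\|\nabla F_S\|\le c_1/R\quad\Longrightarrow\quad\|\nabla F\|>c_1\sqrt{k^3/n}.\tag{16}$$

#### Step 8. Finite dimension and scaling

Split $y_1$ and $y_2$ into the components appearing in $\Phi$. We claim that $\nabla f(\mathbf w;z)$ is the sum of componentwise scalar multiples of $\mathbf w$ and a vector from a fixed compact set.

The gradient of a squared distance is twice the difference between the point and its nearest point. By Lemma 14, the gradient of a function of $\pi$ lies in the range of $D\Phi$, or of $D\phi$. All relevant nearest points and probe values lie in compact sets. The gradients of $W$ and of the Huber terms in $y$ and $v$ are multiples of $y-y_0$ and $v-\Theta_l$. All coefficients are bounded, which proves the claim for the infinite-dimensional components. We keep the finite-dimensional components whole.

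Choose a finite-dimensional subspace that respects the components, contains the starting point, and is within $\gamma$ of every vector of the compact set. Restricting $f$ to it changes each gradient by at most $\gamma$. The restriction preserves smoothness, non-negativity and the variance bound. So (15) and (16) persist, with adjusted constants.

Translate the starting point to the origin. Multiply $f$ by a constant $c_2\le1$ so that Assumptions 1–3 hold with the given $L,\Delta,G$. Let $k$ be the largest integer with $\epsilon\le c_1c_2/R$. Then $R\asymp1/\epsilon$ and $k\asymp1/(\epsilon\log(1/\epsilon))$. The hypotheses of the theorem give $n\le R^2k^3$, and also $n\ge R^4$ in part (b). The failure probability $C\gamma$ is at most $\epsilon$. Now (15) and (16) are the two claims. ∎

### A.4 Proof of Theorem 11

**Upper bound.** Let $X_i=\nabla f(0;z_i)-\nabla F(0)$. By symmetrization,
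$$\mathbb E\Big\|\sum_iX_i\Big\|\le2\,\mathbb E\Big(\sum_i\|X_i\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_i\|X_i\|^\alpha\Big)^{1/\alpha}\le2n^{1/\alpha}.$$
Apply Theorem 5 with $\delta=n^{-2}$ and
$$\epsilon=C\max\big\{(\log^4n/n)^{1/5},\ (\log n/n)^{(\alpha-1)/\alpha}\big\}.$$
On the failure event, both gradients have norm at most $C/\epsilon+\|\frac1n\sum_iX_i\|$. Taking expectations proves the upper bound. Under Assumption 3 the $X_i$ are bounded, and we may use $\alpha=2$ by Remark 6.

**Lower bound.** Theorem 9(a) with $\epsilon=c(n\log^3n)^{-1/5}$ gives the first term. Its instances satisfy Assumption 3, and they satisfy Assumption 2 for every $\alpha\le2$.

For the second term, take $f(w;z)=w^2/2-zw$ on $\mathbb R$, and let $p=1/(2n)$. Under $P_\pm$, let $z=\pm p^{-1/\alpha}/2$ with probability $p$, and $z=0$ otherwise. Both distributions satisfy Assumptions 1 and 2 with unit constants, and their population gradients differ everywhere by $p^{(\alpha-1)/\alpha}$.

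With probability at least $1/2$ all examples are zero, and then the output has the same law under both distributions. For one of them, $\mathbb E|F'(\hat w)|\ge p^{(\alpha-1)/\alpha}/4$. Multiplying the loss by a constant gives the bound for general $L,\Delta,G$. ∎
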